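# The Price of Matching Attack-Free Training in Byzantine Robust Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for Byzantine robust nonconvex learning bounds the gradient norm, while experiments measure the accuracy lost relative to training without attackers. We determine the cost of guaranteeing the latter. We give a method, Localized Restarts, that makes an arbitrary averaging-based training procedure robust and returns one model whose loss nearly matches the attack-free loss. Suppose that a fraction $\delta<1/2$ of the workers is Byzantine and that the honest gradients have uniform heterogeneity $\zeta_{\max}$. If the procedure tolerates gradient errors of size $\varepsilon\ll\delta\zeta_{\max}$, then $(1/\delta)^{\Theta(\delta^2\zeta_{\max}^2/\varepsilon^2)}$ training runs are necessary and sufficient, until it becomes cheaper to try every Byzantine set. If the procedure adds Gaussian noise, no tolerance is needed, and the optimal exponent grows as the square root of the training length. We also obtain tight exponents under mean heterogeneity. The lower bounds hold for all randomized first-order algorithms, even when the procedure to be matched is gradient descent and the attackers only poison their data. For gradient descent with neither tolerance nor noise, retraining once for every possible Byzantine set is optimal up to a constant factor.

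## 1 Introduction

When honest workers hold different data, Byzantine workers can imitate them, and no algorithm can guarantee an exact stationary point of the honest objective. The best achievable squared gradient norm, which we call the *error floor*, is known. It is of order $\delta\zeta_{\rm mean}^2$ under mean gradient heterogeneity (Karimireddy et al., 2022; Allouah et al., 2023). Murata et al. (2024) showed that it is $\Theta(\delta^2\zeta_{\max}^2)$ under uniform heterogeneity, and attained it with Momentum Screening.

To test their theory, Murata et al. plot the gap between the accuracy of a robust method and that of ordinary training without attackers. This gap is what a user of the method cares about, but no bound on the gradient norm controls it. On a nonconvex objective, a small bias can steer training to a much worse stationary point. We therefore ask:

*Can a robust algorithm guarantee the loss that training would have reached without attackers, and at what cost?*

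**Main Contributions.** Let there be $n$ workers, at most $b=\delta n$ of them Byzantine, and consider a training procedure with $T$ rounds. We treat procedures that still succeed under aggregation errors of root mean square $\varepsilon$. We also treat arbitrary procedures that add $\mathcal N(0,s^2I)$ noise to the averaged gradient. In both cases, matching the attack-free loss costs $e^{\Theta(\Phi)}$ training runs, with $\Phi$ given in Table 1.

| Class | Tolerance $\varepsilon$ | Noise level $s$ |
|---|---|---|
| $\mathcal C_{\rm UH}(\zeta_{\max})$ | $\Big(\dfrac{\delta^2\zeta_{\max}^2}{\varepsilon^2}\wedge b\Big)\log\dfrac1\delta$ | $S^2\wedge S\sqrt{\log\dfrac1\delta}\wedge b\log\dfrac1\delta$ |
| $\mathcal C_{\rm MH}(\zeta_{\rm mean})$ | $\dfrac{\delta\zeta_{\rm mean}^2}{\varepsilon^2}$ | $\dfrac{\sqrt{\delta T}\,\zeta_{\rm mean}}{s}$ |

Table 1: The exponent $\Phi$, where $S:=\delta\zeta_{\max}\sqrt T/s$. Theorem 2 states the ranges in which it is tight.

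- (Upper bound) Localized Restarts attains all four exponents (Theorem 1). It uses neither convexity nor smoothness. The number of runs is bounded independently of the dimension and of $n$. If $\varepsilon$ is any fixed fraction of $\delta\zeta_{\max}$, then ${\rm poly}(1/\delta)$ runs suffice.
- (Square-root law) For noisy procedures, the divergence between the attack-free trajectory and one of our runs is $O(\sqrt T)$ (Proposition 2). Summing the worst-case aggregation error over rounds gives only $O(T)$.
- (Lower bound) Every algorithm needs $Te^{\Omega(\Phi)}$ queries. With fewer, it can be held to 1% of the optimal decrease in loss on instances where attack-free gradient descent obtains 99% (Theorem 2). For small $\varepsilon$, the complexity is $\Theta\big(T\sum_{j\le b}\binom nj\big)$ (Theorem 3).

**Related Work.** Existing guarantees for general nonconvex objectives concern first-order or second-order stationarity (Allen-Zhu et al., 2021; Karimireddy et al., 2022; Murata et al., 2024; Shi et al., 2025). Gaucher et al. (2026) reduce robust optimization to optimization with an inexact gradient oracle. Remark 3 shows that such a reduction cannot yield our guarantee.

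Certified defenses do compare attacked and clean models, through KL divergence (Xie et al., 2021) or group privacy (Xie et al., 2023). The term $S^2$ in Table 1 comes from this kind of Gaussian comparison, and that part of the upper bound is standard. Cao et al. (2021) train on random subsets of workers and certify the predictions of the ensemble. Producing several candidates and validating them is familiar from list-decodable learning (Charikar et al., 2017; Liu et al., 2024). We know of no earlier characterization of the cost of matching attack-free training.

Our upper bound combines the screening test of Murata et al., which goes back to Alistarh et al. (2018), with stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). Its main estimate is an adaptive form of Maurey's sampling argument (Pisier, 1981). The proof uses the relative entropy potential of multiplicative weights, as Hardt & Rothblum (2010) do for adaptive queries. Our lower bound builds on the idea of hiding information along a chain (Carmon et al., 2020).

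## 2 Notation and Problem Settings

**Notation.** Norms are Euclidean and $[n]=\{1,\dots,n\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. We write $\binom n{\le b}=\sum_{j\le b}\binom nj$. The letters $c$ and $C$ denote small and large positive absolute constants.

**Problem Settings.** The honest set $\mathcal G\subset[n]$ is unknown and satisfies $|\mathcal G|\ge n-b$. The integer $1\le b<n/2$ is known, and $\delta=b/n$. The objective is $f=|\mathcal G|^{-1}\sum_{i\in\mathcal G}f_i$. Byzantine workers see all data, all honest messages and the server's state, but not future randomness.

A *training procedure* starts at $x^0$ and has $T$ rounds. In round $t$, the server broadcasts its state, and each worker computes a message $m_i^t\in\mathbb R^d$. The server then updates its state from the average message. Both sides may use memory and fresh randomness. At the end, the server outputs a model $X$. The *attack-free run* uses the honest average $\bar m^t=|\mathcal G|^{-1}\sum_{i\in\mathcal G}m_i^t$. Gradient descent, momentum SGD, Adam and FedAvg with full participation all have this form.

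**Definition 1.** Let $\mathcal X$ be a measurable set of models, unknown to the server.

- A procedure *reaches* $\mathcal X$ if its attack-free run ends in $\mathcal X$ with probability at least $1/2$.
- It reaches $\mathcal X$ *with tolerance $\varepsilon$* if this remains true when $\bar m^t$ is replaced by $\bar m^t+e^t$, for every non-anticipating sequence with $\sum_t\|e^t\|^2\le T\varepsilon^2$.
- It has *noise level $s$* if in each round the server receives only $\bar m^t+s\xi^t$, where $\xi^t$ is a fresh standard Gaussian vector.

Models are judged by a loss $\ell=|\mathcal G|^{-1}\sum_{i\in\mathcal G}\ell_i$, where worker $i$ can evaluate $\ell_i$. Even this evaluation can be attacked, so we allow a margin $\omega$, specified in Lemma 1.

**Definition 2.** A model $\hat x$ *matches* $\mathcal X$ if $\ell(\hat x)\le\sup_{x\in\mathcal X}\{\ell(x)+2\omega(x)\}$.

For example, let $\ell$ be the validation error rate, and let $\mathcal X$ be its sublevel set at the attack-free median. A matching model then has error at most $4\delta$ above that median.

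### 2.1 Assumptions

Following Murata et al. (2024), we consider $L$-smooth local objectives with bounded gradients whose average attains its minimum. They belong to $\mathcal C_{\rm UH}(\zeta_{\max})$ or $\mathcal C_{\rm MH}(\zeta_{\rm mean})$, respectively, if for all $x$
$$\max_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|\le\zeta_{\max}\qquad\text{or}\qquad\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta_{\rm mean}^2 .$$
The upper bound needs one of the following conditions on the messages. The condition must hold in every round, whatever the server has broadcast.

**Assumption U.** $\|m_i^t-m_j^t\|\le\tau$ for all $i,j\in\mathcal G$.

**Assumption M.** Conditionally on the past, $\mathbb E\big[|\mathcal G|^{-1}\sum_{i\in\mathcal G}\|m_i^t-\bar m^t\|^2\big]\le\tau^2$.

Exact gradients satisfy these with $\tau=2\zeta_{\max}$ and $\tau=\zeta_{\rm mean}$. For other messages, we read Table 1 with $\zeta_{\max}:=\tau/2$ or $\zeta_{\rm mean}:=\tau$. Unbiased stochastic gradients of variance $\sigma^2$ satisfy Assumption M with $\tau^2=\zeta_{\rm mean}^2+\sigma^2$. Remark 1 covers sub-Gaussian noise under Assumption U.

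## 3 Approach and Proposed Algorithm

**Review of Screening.** A message passes the screening test if at least $n/2$ messages lie within distance $\tau$ of it. Under Assumption U, the average of the passing messages has error $O(\delta\tau)$. No rule can guarantee a smaller order of error. This is enough for procedures with tolerance $C\delta\tau$, but gives no guarantee for more sensitive ones.

**Our Approach: Localized Restarts.** We aim for a run that has a chance of being much more accurate than $\delta\tau$ throughout training. We then repeat it and keep the best model.

To recover the honest mean, it suffices to subtract the Byzantine contribution from the sum of all messages. Suppose that the messages were bounded and fixed in advance. Then $k$ randomly drawn workers would all be Byzantine with probability $\delta^k$. In that event, they would estimate the Byzantine contribution with error $O(\delta\tau/\sqrt k)$.

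This argument fails during training, because later iterates and messages depend on the guess. We therefore let the guess form gradually, as a random walk on weights over the workers. This recovers the same trade-off against adaptive messages.

**Concrete Procedures.** The method has one version for each assumption. Set
$$(R,D,V)=\begin{cases}\big(2\tau,\ \log(1/\delta),\ 16\delta^2\tau^2\big)&\text{in version U},\\ \big(\tau,\ 2\delta,\ \tau^2\big)&\text{in version M},\end{cases}\qquad\lambda=\frac{2D}{R^2T}.$$

**Algorithm 1: Localized Restarts($N$)**

1. Repeat the following two runs $N$ times. Start each from scratch with fresh randomness.
   - *Localized run.* Set $w=(1/n,\dots,1/n)$. Run the procedure with the average replaced by Localize.
   - *Guessing run.* Draw a set uniformly from the subsets of $[n]$ of size at most $b$. Run the procedure without those workers.
2. For each resulting model $X$, ask all workers for $\ell_i(X)$. Discard the $b$ largest and $b$ smallest reports, and let $\hat\ell(X)$ be the mean of the rest.
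3. Return the model minimizing $\hat\ell(X)+\omega(X)$.

**Algorithm 2: Localize($\{m_i\}_{i=1}^n$)**, with $w$ kept between rounds

1. In version U, take a message $m_{\rm ref}$ that passes the screening test. Let $v_i$ be the projection of $m_i$ onto the ball of radius $2\tau$ around $m_{\rm ref}$. In version M, let $v_i=m_i$.
2. Draw $U$ uniformly from $[0,1]$. Call Tilt($\lambda U$), set $\hat v=\sum_iw_iv_i$, and call Tilt($\lambda(1-U)$).
3. Return $(\sum_iv_i-b\hat v)/(n-b)$ in version U, and $\hat v$ in version M.

Here Tilt($u$) draws $I\sim w$ and $Y\sim\mathcal N(uv_I,uI_d)$. It multiplies each $w_i$ by $\exp(\langle Y,v_i\rangle-u\|v_i\|^2/2)$ and renormalizes $w$.

Apart from screening, Localize takes $O(nd)$ time. Each run uses the same communication as the original procedure. The tolerance $\varepsilon$ affects only how large $N$ must be.

## 4 Convergence Analysis

**Overview of Analysis.** Lemma 1 shows that the selection step nearly finds the best run. Proposition 1 is the main estimate: a limited change in the law of the server's randomness makes the whole run accurate. Proposition 2 then cancels the remaining error by shifting the procedure's own noise. In both cases, a change-of-measure inequality bounds the success probability of a real run from below. The proofs are in Appendix A.

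**Lemma 1 (Selection).** *Algorithm 1 returns $\hat x$ with $\ell(\hat x)\le\ell(X)+2\omega(X)$ for every model $X$ it produced, in each of the following cases.*

1. *$\ell_i\in[0,1]$ and $\omega=2\delta$.*
2. *$\ell_i=f_i-f_i(x^0)$ on $\mathcal C_{\rm UH}(\zeta_{\max})$, and $\omega(x)=4\delta\zeta_{\max}\|x-x^0\|$.*
3. *$\ell_i=f_i-f_i(x^0)$ on $\mathcal C_{\rm MH}(\zeta_{\rm mean})$, and $\omega(x)=\sqrt{\delta/(1-2\delta)}\,\zeta_{\rm mean}\|x-x^0\|$.*

Fix any attack, and let $\mathbb P$ be the law of a localized run. Let $e^t$ be the output of Localize in round $t$ minus $\bar m^t$.

**Proposition 1 (Aggregation Error Bound).** *Suppose that Assumption U or M holds. For every real $k\ge1$ there is a law $\mathbb Q_k$, obtained by changing only the conditional distribution of the draws in Tilt, such that*
$${\rm KL}(\mathbb Q_k\|\mathbb P)\le2kD,\qquad\mathbb E_{\mathbb Q_k}\Big[\frac1T\sum_{t=1}^T\|e^t\|^2\Big]\le\frac{2V}k .$$
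*In version U, moreover, $\|e^t\|^2\le4V$ always.*

Thus every localized run in version U retains the optimal worst-case error $O(\delta\tau)$ of screening.

**Proposition 2 (Trajectory Bound).** *Suppose that Assumption U or M holds and that the procedure has noise level $s$. Let $P_{\rm clean}$ and $P_{\rm run}$ be the laws of its entire sequence of states in the attack-free run and in a localized run. Then*
$${\rm KL}(P_{\rm clean}\|P_{\rm run})\le2D+3\sqrt{DVT}/s .$$
*In version U, this divergence is also at most $2VT/s^2$.*

**Theorem 1.** *Suppose that Assumption U or M holds. Suppose that the procedure reaches $\mathcal X$ with tolerance $\varepsilon$, or that it has noise level $s$ and reaches $\mathcal X$. Let $\Phi$ be the corresponding entry of Table 1, and let $q\in(0,1)$. If*
$$N\ge\Big(e^{C(1+\Phi)}\wedge2\binom n{\le b}\Big)\log\frac1q,$$
*then, against every attack, the output of Algorithm 1 matches $\mathcal X$ with probability at least $1-q$.*

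**Remark 1.** Theorem 1 remains true if Assumption U holds, simultaneously for all rounds of a run, only with probability $7/8$. This covers stochastic gradients with norm sub-Gaussian noise of parameter $\sigma$, with $\tau=2\zeta_{\max}+C\sigma\sqrt{\log(nT)}$.

**Remark 2.** A margin of the order in Lemma 1(2) is unavoidable, regardless of computation. Consider the two indistinguishable instances of Murata et al. (2024, Theorem 2), started at $x^0=0$. In one, $x^0$ is the unique minimizer, so a margin proportional to $\|x-x^0\|$ forces the output $x^0$. In the other, one gradient step reaches the minimizer $X$, and $f(x^0)-f(X)\ge\frac12\delta\zeta_{\max}\|X-x^0\|$.

## 5 Lower Bounds for $\mathcal C_{\rm UH}(\zeta_{\max})$ and $\mathcal C_{\rm MH}(\zeta_{\rm mean})$

In this section, Byzantine workers hold fixed functions and follow the protocol. A *query* at a point returns the values and gradients of all $n$ functions there. Algorithms may be randomized and adaptive, with unlimited computation. This covers protocols with local updates, provided that each distinct evaluation point is counted.

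The procedure to be matched is $T$ steps of gradient descent with step size $1/L$. In the second column of Table 1, noise of level $s$ is added to its gradients. This procedure uses $T$ queries, and Algorithm 1 applied to it uses at most $2N(T+1)$. We take $\omega$ from case 2 or 3 of Lemma 1 and write $\Delta=f(x^0)-\min f$.

**Theorem 2.** *Let $T\ge C\log n$, and let $\Phi\ge C$ be an entry of Table 1. For the upper left entry, assume $\varepsilon\le c\delta\zeta_{\max}$. For the bottom row, assume $\Phi\le b$. For every algorithm making at most $cTe^{c\Phi}$ queries, there is an instance in the corresponding class, of dimension $O(T^2+T\Phi)$ and with $\Delta>0$, such that:*

1. *Gradient descent reaches, with tolerance $\varepsilon$ or at noise level $s$ respectively, a set $\mathcal X$ on which $f\le f(x^0)-0.99\Delta$ and $2\omega\le0.01\Delta$.*
2. *With probability at least $3/4$, the algorithm's output satisfies $f(\hat x)\ge f(x^0)-0.01\Delta$, and therefore does not match $\mathcal X$.*

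**Theorem 3.** *Let $\zeta_{\max}>0$, $0\le\varepsilon\le c\zeta_{\max}/n$ and $T\ge C\sqrt n$. For every algorithm making at most $cT\binom n{\le b}$ queries, both conclusions of Theorem 2 hold, with tolerance $\varepsilon$, for some instance in $\mathcal C_{\rm UH}(\zeta_{\max})$.*

Theorem 3 matches Theorem 1 up to an absolute constant factor. It applies however small the positive heterogeneity is.

Both theorems follow from a construction that hides one of $N$ small slopes. Gradient descent follows the true slope into one of $N$ corridors, and only the correct corridor ends in a deep well. The corridors cannot be explored simultaneously, and exploring one takes $\Omega(T)$ queries.

**Proposition 3.** *Let $N\ge2$, $A\ge1$, $T\ge CA$ and $L,\rho>0$. Let $\mu_1,\dots,\mu_N\in\mathbb R^m$ have pairwise distances at least $\rho$ and norms at most $A\rho$. There is a random pair $(F,a^*)$, with $a^*\in[N]$ and $F$ a function of $m+O(T^2+T\log N)$ variables, and a fixed point $x^0$, with the following properties. Let $y_0$ denote the first $m$ coordinates of $x$, and put $f(x)=F(x)-\langle\mu_{a^*},y_0\rangle$.*

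*(a) For every realization, $F$ is $L$-smooth with bounded gradient, $f$ attains its minimum, and $\Delta>0$.*

*(b) For every realization, gradient descent on $f$ reaches*
$$\mathcal X=\{x:\ f(x)\le f(x^0)-0.99\Delta,\ \ \rho\|x-x^0\|\le2^{-cT}\Delta\}$$
*with tolerance $c\rho$. It also reaches $\mathcal X$ at every noise level $s\le c\rho\sqrt{T/(m+\log N)}$.*

*(c) Every algorithm making at most $cNT$ value and gradient queries to $F$ has $f(\hat x)\ge f(x^0)-0.01\Delta$ with probability at least $3/4$.*

**Remark 3.** Take the $\mu_a$ orthogonal and of norm $\delta\zeta_{\max}$, with $N$ arbitrary. Then $\nabla F$ is an inexact gradient oracle for $f$ with error $\delta\zeta_{\max}$. With only such an oracle, no dimension-free number of queries can match gradient descent at tolerance $c\delta\zeta_{\max}$. Hence Theorem 1 cannot be derived from the worst-case error bound of any robust aggregator.

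## 6 Limitations and Future Work

The exponents are determined up to constant factors. We do not locate the transition inside the window $c\delta\zeta_{\max}<\varepsilon<C\delta\zeta_{\max}$, and we do not determine the exponent for mean heterogeneity when $\Phi>b$. Unlike Momentum Screening, our method needs an upper bound on the number of Byzantine workers.

The lower bounds count distinct query points. Workers that evaluate different points may therefore share the cost, saving at most a factor $n$ each. The hard objectives have $\Delta$ exponential in $T$, which is polynomial in $n$ at the smallest permitted $T$.

Our guarantee without tolerance uses injected Gaussian noise. It would be useful to know when minibatch noise can play the same role, and how much tolerance neural network training has in practice. We report no experiments.

## 7 Conclusion

Byzantine robust learning can match attack-free training on general nonconvex objectives, up to an unavoidable margin. The error floor marks the point at which this becomes expensive. A procedure that tolerates errors above the floor needs a constant number of runs. Below the floor, the number of runs grows exponentially in $\delta^2\zeta_{\max}^2\log(1/\delta)/\varepsilon^2$, until exhaustive search over Byzantine sets becomes optimal.

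## References

D. Alistarh, Z. Allen-Zhu, and J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.

Z. Allen-Zhu, F. Ebrahimian, J. Li, and D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. *ICLR*, 2021.

Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

X. Cao, J. Jia, and N. Z. Gong. Provably secure federated learning against malicious clients. *AAAI*, 2021.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022. arXiv:2109.00709.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

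R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

H. Liu, L. Shan, H. Bao, R. You, Y. Yi, and J. Lv. LiD-FL: Towards list-decodable federated learning. arXiv:2408.04963, 2024.

T. Murata, K. Niwa, T. Fukami, and I. Tyou. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. *ICLR*, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

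C. Xie, M. Chen, P.-Y. Chen, and B. Li. CRFL: Certifiably robust federated learning against backdoor attacks. *ICML*, 2021.

C. Xie et al. Unraveling the connections between privacy and certified robustness in federated learning against poisoning attacks. *CCS*, 2023. arXiv:2209.04030.

## A Convergence Analysis

We use the following form of stochastic localization.

**Lemma 2** (El Alaoui & Montanari, 2022, Theorem 2 and equations (3.12)–(3.13))**.** *Fix vectors $v_1,\dots,v_n$ and a positive probability vector $w(0)$. Let $I\sim w(0)$ and $Y_u=uv_I+B_u$, where $B$ is an independent standard Brownian motion. The conditional law of $I$ given the path of $Y$ up to time $u$ is*
$$w_i(u)\propto w_i(0)\exp\big(\langle Y_u,v_i\rangle-u\|v_i\|^2/2\big).$$
*With $\hat v_u=\sum_iw_i(u)v_i$, the process $Y_u-\int_0^u\hat v_{u'}\,du'$ is a standard Brownian motion, and*
$$d\log w_i=\langle v_i-\hat v_u,\ dY_u-\hat v_u\,du\rangle-\tfrac12\|v_i-\hat v_u\|^2du.\tag{1}$$

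Identity (1) is Itô's formula, so it remains valid when the drift of $Y$ is changed.

### A.1 Proof of Lemma 1

Let $h=|\mathcal G|$. For $j\le h$, the $j$th smallest report is at most the $j$th smallest honest report. The trimmed mean averages ranks $b+1,\dots,n-b$, and $n-b\le h$. It is therefore at most the mean of the $h-b$ largest honest reports. By symmetry, it is at least the mean of the $h-b$ smallest.

Removing $b$ out of $h$ numbers moves their mean by at most $b/h\le2\delta$ times their range. By Cauchy–Schwarz, it also moves the mean by at most $\sqrt{b/(h-b)}\le\sqrt{\delta/(1-2\delta)}$ times their standard deviation.

In case 1 the range is at most $1$. In the other two cases, integrate $\nabla f_i-\nabla f$ along the segment from $x^0$ to $x$. This bounds the range by $2\zeta_{\max}\|x-x^0\|$ in case 2. By Minkowski's inequality, it bounds the standard deviation by $\zeta_{\rm mean}\|x-x^0\|$ in case 3.

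Thus $|\hat\ell-\ell|\le\omega$ in every case, and
$$\ell(\hat x)\le\hat\ell(\hat x)+\omega(\hat x)\le\hat\ell(X)+\omega(X)\le\ell(X)+2\omega(X).\qquad\square$$

### A.2 Proof of Proposition 1

**Target weights.** We define a probability vector $w^*$ that depends only on $\mathcal G$. In each round, write $v^*=\sum_iw_i^*v_i$ and $\sigma_*^2=\sum_iw_i^*\|v_i-v^*\|^2$.

In version U, put
$$w_i^*=\frac1b\Big(1-\frac{n-b}{|\mathcal G|}\mathbf 1_{i\in\mathcal G}\Big).$$
These weights sum to one and lie in $[0,1/b]$. Their divergence from the uniform weights is therefore at most $\log(n/b)=D$.

Honest messages pass the screening test, so $m_{\rm ref}$ exists. Since $b<n/2$, it is within $\tau$ of some honest message, and hence within $2\tau$ of all of them. Thus $v_i=m_i$ for $i\in\mathcal G$. It follows that
$$\bar m^t=\frac{\sum_iv_i-bv^*}{n-b},\qquad e^t=\frac b{n-b}(v^*-\hat v).$$
All $v_i$ lie in a ball of radius $R=2\tau$. This gives $\sigma_*^2\le R^2$ and $\|e^t\|\le2\delta\cdot4\tau=2\sqrt V$.

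In version M, let $w^*$ be uniform on $\mathcal G$. Its divergence from the uniform weights is at most $\log\frac1{1-\delta}\le D$. Here $e^t=\hat v-v^*$, and the conditional expectation of $\sigma_*^2$ is at most $R^2$.

In both versions,
$$\|e^t\|^2\le(V/R^2)\,\|v^*-\hat v\|^2.\tag{2}$$

**Change of measure.** Condition on the past and on the current messages. The two calls to Tilt sample the process $w(u)$ of Lemma 2 at times $\lambda U$ and $\lambda$. Indeed, given the path up to time $\lambda U$, the index $I$ has law $w(\lambda U)$, so redrawing it does not change the law of the remaining path.

We may therefore regard each round as drawing a path on $[0,\lambda]$, independently of $U$, with $dY=\hat v_u\,du+dW$ for a standard Brownian motion $W$. Define $\mathbb Q_k$ by drawing instead
$$dY=(\hat v_u+ka_u)\,du+dW,\qquad a_u:=v^*-\hat v_u .$$
Within a round, both drifts are bounded Lipschitz functions of $(u,Y_u)$. Girsanov's theorem and the chain rule over rounds give
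$${\rm KL}(\mathbb Q_k\|\mathbb P)\le\frac{k^2}2\mathcal E,\qquad\mathcal E:=\mathbb E_{\mathbb Q_k}\sum_{t=1}^T\int_0^\lambda\|a_u^t\|^2du.\tag{3}$$

**Potential.** Let $H={\rm KL}(w^*\|w)$. Average (1) with weights $w^*$, and use $\sum_iw_i^*\|v_i-\hat v_u\|^2=\sigma_*^2+\|a_u\|^2$. Under $\mathbb Q_k$ this yields
$$dH=-\langle a_u,dW\rangle+\Big[\tfrac12\sigma_*^2-\big(k-\tfrac12\big)\|a_u\|^2\Big]du .$$
Within a round $a_u$ is bounded, so the stochastic integral has conditional mean zero. The potential starts at most at $D$ and is nonnegative. Summing over rounds gives
$$\big(k-\tfrac12\big)\mathcal E\le D+\tfrac12\lambda TR^2=2D .$$
Since $k\ge1$, we get $\mathcal E\le4D/k$. By (3), the divergence is at most $2kD$.

Finally, $U$ is uniform and independent of the current path. Hence (2) gives
$$\mathbb E_{\mathbb Q_k}\sum_t\|e^t\|^2\le\frac V{R^2}\cdot\frac{\mathcal E}\lambda\le\frac{2VT}k.\qquad\square$$

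### A.3 Proof of Proposition 2

Change the drift of $Y$ as in Section A.2. In addition, after $e^t$ has been determined, draw the procedure's noise as $\xi^t=\tilde\xi^t-e^t/s$, where $\tilde\xi^t$ is a fresh standard Gaussian vector. Call the resulting law $\mathbb Q$.

Under $\mathbb Q$ the procedure receives $\bar m^t+s\tilde\xi^t$, so its sequence of states has law $P_{\rm clean}$. The potential calculation in Section A.2 holds whatever the server broadcasts, so it remains valid under $\mathbb Q$. Data processing and the chain rule give
$${\rm KL}(P_{\rm clean}\|P_{\rm run})\le2kD+\frac1{2s^2}\mathbb E_{\mathbb Q}\sum_t\|e^t\|^2\le2kD+\frac{VT}{ks^2}.$$
Taking $k=1\vee(\sqrt{VT/D}/s)$ proves the first bound. For the second, shift only $\xi^t$ and use $\|e^t\|^2\le4V$. $\square$

### A.4 Proof of Theorem 1

Condition on all earlier runs, and let $p$ be the probability that a localized run ends in $\mathcal X$. For any law $\mathbb Q$, data processing applied to this event gives
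$$\log\frac1p\le\frac{{\rm KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(X\in\mathcal X)}.\tag{4}$$

**Tolerance.** Take $k=1\vee(8V/\varepsilon^2)$. By Proposition 1 and Markov's inequality, $\sum_t\|e^t\|^2>T\varepsilon^2$ has $\mathbb Q_k$-probability at most $1/4$.

Under $\mathbb Q_k$, the procedure's own randomness is unchanged and the errors are non-anticipating. Replace the errors by zero from the first round in which the budget $T\varepsilon^2$ would be exceeded. The modified run is covered by Definition 1, and it agrees with the original run with probability at least $3/4$. Hence $\mathbb Q_k(X\in\mathcal X)\ge1/4$, and (4) gives
$$\log(1/p)\le3+8D+64DV/\varepsilon^2 .$$
In version M, $D\le1$. In version U, either $\varepsilon^2<4V$, in which case $D\le4DV/\varepsilon^2$, or the errors always meet the budget and $p\ge1/2$. In all cases $\log(1/p)=O(1+DV/\varepsilon^2)$.

**Noise.** Apply (4) to $P_{\rm clean}$ and $P_{\rm run}$, using $P_{\rm clean}(X\in\mathcal X)\ge1/2$ and Proposition 2. In version M, this gives $\log(1/p)=O(1+\sqrt{\delta T}\zeta_{\rm mean}/s)$. In version U, use the second bound of Proposition 2 when $S^2\le D$ and the first otherwise. This gives $\log(1/p)=O\big(1+(S^2\wedge S\sqrt D)\big)$.

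**Conclusion.** A guessing run is attack-free with probability $1/\binom n{\le b}$. It therefore ends in $\mathcal X$ with probability at least $1/\big(2\binom n{\le b}\big)$. Also $\log\binom n{\le b}\le b\log(e/\delta)=O(b\log(1/\delta))$.

Each pair of runs thus contains a model in $\mathcal X$ with conditional probability at least $e^{-C(1+\Phi)}\vee1/\big(2\binom n{\le b}\big)$. All $N$ pairs fail with probability at most $q$, and Lemma 1 completes the proof. $\square$

For Remark 1, use an arbitrary center if no message passes screening, and define $e^t$ relative to the mean of the projected honest messages. The bounds on the divergence and on $e^t$ are unchanged. Under each changed law, projection leaves all honest messages intact with probability at least $7/8$. The success probabilities used above therefore fall by at most $1/8$, which affects only constants.

## B Lower Bounds

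### B.1 Proof of Proposition 3

Let $T_0=\lfloor T/2\rfloor$. The statement is invariant under the rescaling $f(x)=(\nu^2/L)\tilde f(Lx/\nu)$, which multiplies gradients and perturbations by $\nu$. We may therefore assume $L=1$ and $\rho=4/T_0$. In particular, $\rho T\le12$.

**Construction.** The absolute constants $\theta$ and $K$ and the integer $J=\Theta(T)$ are fixed below. The variable is $x=(y_0,y_1,\dots,y_{2J},z)$. Here $z\in\mathbb R$ acts as a clock. For $j\ge1$, block $y_j$ has dimension $d_j=\lceil2\log_2N\rceil+j+1$. Put $r_j=2^j$.

We first choose *pointers* $p_{a,j}$ for $a\in[N]$ and $0\le j\le2J$. Let $p_{a,0}=T_0\mu_a$. For $j\ge1$, take a maximal $4r_j$-separated subset of the ball of radius $8r_j$ in $\mathbb R^{d_j}$ that contains the origin. By comparing volumes, it has at least $2^{d_j}$ points. Keep $N^22^j$ of its nonzero points, and split them into $N$ classes of size $N2^j$. Draw $p_{a,j}$ uniformly from class $a$, and draw $a^*$ uniformly from $[N]$, all independently. At each level $j\ge0$, the pointers are $4r_j$-separated.

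Fix three smooth functions:

- $\psi:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[3/2,\infty)$.
- $\varphi:[0,\infty)\to[0,100]$ is nonincreasing, equals $100-u^2/2$ on $[0,10]$, and vanishes on $[20,\infty)$.
- $\chi:\mathbb R\to[0,1]$ has compact support in $(1,2)$ and equals $1$ on $[5/4,7/4]$.

For $j\ge1$, define the *link*
$$E_{a,j}(x)=r_j^2\,\psi\Big(\frac{\|y_{j-1}-p_{a,j-1}\|}{r_{j-1}}\Big)\,\varphi\Big(\frac{\|y_j-p_{a,j}\|}{r_j}\Big).$$
When block $j-1$ is near $p_{a,j-1}$, the term $-E_{a,j}$ pulls block $j$ toward $p_{a,j}$.

The starting point $x^0$ has all $y_j=0$ and $z^0=2K-2\theta T_0$. Define $\Lambda$ by
$$\Lambda(z^0)=0,\qquad\Lambda'(z)=(2\vee z/K)\wedge(4r_J-z/K)_+ .$$
Let $\Omega(y_0)=\frac12{\rm hub}\big((\|y_0\|-T)_+\big)$, where ${\rm hub}(u)$ equals $u^2/2$ for $u\le1$ and $u-1/2$ otherwise. Set
$$F(x)=\Omega(y_0)-\theta\Big[\Lambda(z)+\sum_{j=1}^J\chi\Big(\frac z{Kr_j}\Big)\sum_{a=1}^NE_{a,j}(x)+\sum_{j=J+1}^{2J}E_{a^*,j}(x)\Big].\tag{5}$$

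Call the links with $j\le J$ *clocked*, and the remaining links in (5) *deep*. A link is *active* at $x$ if $\|y_{j-1}-p_{a,j-1}\|<2r_{j-1}$ and, for a clocked link, $z$ lies in the *window* $I_j=(Kr_j,2Kr_j)$. The term of an inactive link vanishes near $x$. The windows are disjoint and the pointers are separated, so at most one clocked link is active at any point.

**Constants and proof of (a).** Each $E_{a,j}$ has value $O(r_j^2)$, gradient $O(r_j)$ and Hessian $O(1)$, independently of the dimension. For $K\ge1$, the same holds after multiplication by $\chi(z/(Kr_j))$. Deep links of the same parity involve disjoint blocks. Hence the bracket in (5) is $C_0$-smooth for an absolute constant $C_0\ge1$.

For $l\in\{j-1,j\}$, the gradient of $-E_{a,j}$ in block $l$ is a nonnegative multiple of $y_l-p_{a,l}$. After enlarging $C_0$, this multiple is at most $C_0$.

Choose the constants in the following order:

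- $\theta=1/(2C_0)$;
- an integer $K_0$ with $(1-\theta)^{K_0}\le1/16$;
- $K\ge400\|\chi'\|_\infty\vee6\theta K_0\vee1$;
- $K_1=\lceil2K/\theta\rceil+2$ and $\gamma=(\theta/8)\wedge1/(2K_1+2)$.

Put $J=\lfloor T/(4K_1)\rfloor$. Since $T\ge CA$, we have $J\ge4$ and $\|\mu_a\|\le12A/T\le\gamma$.

The function $\Omega$ is $1/2$-smooth, so $F$ is $1$-smooth. Its gradient is bounded. Since $\|\mu_{a^*}\|\le1/4$, the function $\Omega(y_0)-\langle\mu_{a^*},y_0\rangle$ is at least $-T$ and tends to infinity with $\|y_0\|$. Also $f\to\infty$ as $z\to-\infty$. Moreover, $f$ is constant in $z$ for $z\ge4Kr_J$, and constant in each block $y_j$, $j\ge1$, outside a ball. Thus $f$ attains its minimum. No link is active at $x^0$, so $f(x^0)=0$. Positivity of $\Delta$ follows from (b).

**Proof of (b).** Consider the iteration $x^t=x^{t-1}-\nabla f(x^{t-1})-e^t$. Write $e_j^t$ and $e_z^t$ for the components of $e^t$. Suppose that for all $t\le T$,
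$$\Big|\sum_{u\le t}e_z^u\Big|\le\gamma,\qquad\Big\|\sum_{u\le t}e_j^u\Big\|\le\gamma r_j\quad(0\le j\le2J).\tag{6}$$
If $\sum_t\|e^t\|^2\le T(c\rho)^2$, then $\sum_t\|e^t\|\le12c$, so (6) holds for small $c$. If $e^t=s\xi^t$, Doob's maximal inequality bounds the probability that (6) fails by
$$\frac{Ts^2}{\gamma^2}\Big(1+m+\sum_{j\ge1}\frac{d_j}{4^j}\Big)=O\big(Ts^2(m+\log N)\big)=O(c^2).$$
This is at most $1/2$ for small $c$. It remains to show that (6) implies $x^T\in\mathcal X$. Write $p_j=p_{a^*,j}$.

*The clock.* Each clock perturbation is at most $2\gamma\le\theta/4$ in absolute value. While $z\le2K$, the unperturbed increment is $2\theta$. The clock therefore first exceeds $2K$ at time $T_0$ or $T_0+1$.

On the closure of $I_j$, we have $\Lambda'\in[r_j,2r_j]$. The clocked terms there have $z$-derivative at most $100\|\chi'\|_\infty r_j/K\le r_j/4$ in absolute value. Each increment consequently lies in $[\theta r_j/2,\,3\theta r_j]$, regardless of the other coordinates.

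The clock thus traverses the windows in order and leaves $I_j$ by time $T_0+jK_1$. It spends at least $\lfloor K/(6\theta)\rfloor\ge K_0$ steps where $\chi(z/(Kr_j))=1$. It never returns to a window, because increments are positive on $[2Kr_J,3Kr_J]$ and at least $-2\gamma$ beyond that interval.

*Block $0$.* We claim, by induction, that $y_0^t=t\mu_{a^*}-\sum_{u\le t}e_0^u$. This formula gives $\|y_0^t\|<T$, so $\nabla\Omega=0$. If $z^t\in I_1$, then $T_0\le t\le T_0+K_1$, and hence
$$\|y_0^t-p_0\|\le(K_1+1)\gamma<1 .$$
The only active clocked link is then $(a^*,1)$, and its factor $\psi$ is locally equal to one. No link exerts a force on block $0$, which proves the claim.

*The other blocks.* As long as no link with $a\ne a^*$ has been active, each block $j\ge1$ satisfies
$$y_j^{t+1}-p_j=(1-\alpha_j^t)(y_j^t-p_j)-e_j^{t+1},\qquad0\le\alpha_j^t\le2\theta C_0=1 .$$
Unroll this recursion. The coefficients of $e_j^1,\dots,e_j^t$ are nondecreasing and lie in $[0,1]$. Summation by parts and (6) give
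$$\|y_j^t-p_j\|\le8r_j\prod_{u<t}(1-\alpha_j^u)+2\gamma r_j.\tag{7}$$
In particular, block $j$ stays where $\varphi$ is quadratic. Hence $\alpha_j^t\ge\theta$ whenever $\|y_{j-1}^t-p_{j-1}\|\le r_{j-1}$ and either $j>J$ or $\chi(z^t/(Kr_j))=1$. After $K_0$ such steps, (7) gives $\|y_j-p_j\|<r_j$ from then on. We then say that block $j$ is *locked*.

Block $1$ becomes locked during $I_1$. If block $j-1$ is locked before the clock enters $I_j$, then no link $(a,j)$ with $a\ne a^*$ becomes active, and block $j$ becomes locked during $I_j$. By induction, no link with $a\ne a^*$ is ever active, and blocks $1,\dots,J$ are locked by time $T_0+JK_1$. Each later block is locked at most $K_0\le K_1$ steps after its predecessor. All blocks are therefore locked by time $T_0+2JK_1\le T$.

*The final value.* Put
$$P=\theta\sum_{j>J}E_{a^*,j},\qquad\Delta_0=100\,\theta\sum_{j>J}r_j^2\ge100\,\theta\cdot16^J .$$
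Then $0\le P\le\Delta_0$ everywhere. Since all blocks are locked, $P(x^T)\ge0.995\Delta_0$.

We have $\sup\Lambda=O(T+4^J)$, and the clocked terms total at most $100\cdot4^J$. Hence $f+P\ge-\beta$ everywhere, for some $\beta$ with $T\le\beta=O(T+4^J)$. At $x^T$ we have $\Omega=0$, $\Lambda\ge0$ and $\|y_0^T\|<T$, so $(f+P)(x^T)\le\beta$.

For $T\ge C$, we have $\beta\le0.001\Delta_0$. It follows that
$$f(x^T)\le-0.994\Delta_0,\qquad0.994\Delta_0\le\Delta\le1.001\Delta_0 .$$
Thus $f(x^T)\le-0.99\Delta$. Also $\rho\|x^T-x^0\|=O(T2^J+4^J)\le2^{-cT}\Delta$, so $x^T\in\mathcal X$. The same estimates give
$$P(x)=0\ \Longrightarrow\ f(x)\ge-0.01\Delta.\tag{8}$$

**Proof of (c).** Count the output as a last query. For small $c$ and $T\ge C$, there are $Q\le NJ/32$ queries in total. Condition on the algorithm's randomness and on all pointers at levels below $J/2$.

First run the algorithm on $F+P$, which does not depend on $a^*$. The answer to a query is determined by the query, the active clocked link if there is one, and that link's two pointers. Say that a query *reveals* $p_{a,j}$ if it activates the clocked link $(a,j)$, and give this pointer to the algorithm. Each query reveals at most one pointer.

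Call a query *lucky* if, for some $j\ge J/2$, its block $y_j$ is at distance less than $2r_j$ from a pointer $p_{a,j}$ that no earlier query revealed. At each level, a query is this close to at most one candidate point.

Before the first lucky query, the history specifies the revealed pointers. About any other pointer of level at least $J/2$, it says only that the pointer avoids the candidates already tested. Such a pointer is therefore conditionally uniform on at least $N2^j-Q\ge N2^{j-1}$ points. A union bound gives
$$\Pr(\text{some query is lucky})\le Q\sum_{j\ge J/2}\frac2{N2^j}\le\frac{J\,2^{-J/2}}8\le\frac18 .$$

Suppose that no query is lucky. To reveal $p_{a,J}$, the algorithm must first reveal $p_{a,J-1}$, and so on down to level $\lceil J/2\rceil$. This uses at least $J/2$ queries for each such $a$. Hence $p_{a,J}$ is revealed for at most $2Q/J\le N/16$ indices $a$.

This run is independent of $a^*$. So with probability at least $1-1/8-1/16>3/4$, no query is lucky and $p_{a^*,J}$ is never revealed. In that event no query activates a deep link, since such a query would be lucky. The run on $F$ is then identical to the run on $F+P$, and $P(\hat x)=0$. Now (8) proves the claim. $\square$

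### B.2 Proof of Theorem 2

**From slopes to workers.** Suppose that we have vectors $v_1,\dots,v_n\in\mathbb R^m$ and sets $\mathcal G_1,\dots,\mathcal G_N$ of size at least $n-b$. Let $\mu_a$ be the mean of the $v_i$ over $\mathcal G_a$, and suppose that these means satisfy the hypotheses of Proposition 3. Define
$$f_i(x)=F(x)-\langle v_i,y_0\rangle\quad(i\in[n]),\qquad\mathcal G=\mathcal G_{a^*}.\tag{9}$$
The honest objective is then the function $f$ of Proposition 3. One query to $F$ simulates a query to all $f_i$. By averaging, part (c) holds for some fixed realization. The gradient heterogeneity is that of the vectors $\{v_i\}_{i\in\mathcal G}$.

**A packing.** Fix $R_0>0$ and integers $1\le k\le b$ and $2\le M\le1/\delta$. Let $g=\lfloor b/k\rfloor\ge b/(2k)$. Form $kM$ disjoint groups of $g$ workers, indexed by $(l,j)\in[k]\times[M]$. This is possible because $kMg\le Mb\le n$.

Choose $1/2$-separated points $u_1,\dots,u_M$ in the unit ball of $\mathbb R^{\lceil\log_2M\rceil}$. They exist by a volume comparison. Let $\mathbb R^m$ be the product of $k$ copies of this space. Give each worker in group $(l,j)$ the vector that equals $R_0u_j$ in copy $l$ and zero elsewhere. Give all other workers the zero vector.

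All vectors have norm at most $R_0$, and at most $Mb$ are nonzero. Every set of at least $n-b$ workers therefore has uniform heterogeneity at most $2R_0$ and mean heterogeneity at most $R_0\sqrt{2M\delta}$.

For a word $a\in[M]^k$, let $\mathcal G_a$ be the complement of the groups $(l,a_l)$, $l\in[k]$. Subtract $(n-kg)^{-1}\sum_iv_i$ from every vector, which does not change the heterogeneity. Then
$$\mu_a=-h\,(u_{a_1},\dots,u_{a_k}),\qquad h=\frac{gR_0}{n-kg}\ge\frac{\delta R_0}{2k}.$$
Greedily choose words at pairwise Hamming distance at least $k/10$. Each choice excludes at most $2^{0.47k}M^{k/10}\le M^{2k/3}$ words. The number $N$ of chosen words thus satisfies $M^{k/3}\le N\le M^k$.

The corresponding means have norm at most $h\sqrt k$ and pairwise distances at least $h\sqrt{k/40}$. Proposition 3 applies with
$$A=7,\qquad\rho=\frac{h\sqrt k}7\ge\frac{\delta R_0}{14\sqrt k},\qquad m+\log N=O(k\log M).$$
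For a small absolute constant $c_1\le1$, the tolerance and noise conditions in part (b) follow, respectively, from
$$k\le c_1\frac{\delta^2R_0^2}{\varepsilon^2}\qquad\text{and}\qquad k^2\log M\le c_1\frac{\delta^2R_0^2T}{s^2}.\tag{10}$$

**Choice of parameters.** Put $M_0=\lfloor1/\delta\rfloor$, so that $\log M_0\ge\frac12\log(1/\delta)$.

- *Uniform class, tolerance.* Take $R_0=\zeta_{\max}/2$, $M=M_0$ and $k=b\wedge\lfloor c_1\delta^2R_0^2/\varepsilon^2\rfloor$. The assumption $\varepsilon\le c\delta\zeta_{\max}$ gives $k\ge1$.
- *Uniform class, noise.* Take $R_0=\zeta_{\max}/2$ and put $B=c_1S^2/4$. If $B<\log M_0$, take $k=1$ and $M=\lfloor e^B\rfloor$. Here $M\ge2$ because $S^2\ge\Phi\ge C$. Otherwise take $M=M_0$ and $k=b\wedge\lfloor\sqrt{B/\log M_0}\rfloor$.
- *Mean class, either column.* Take $R_0=\zeta_{\rm mean}/(2\sqrt\delta)$, $M=2$ and $k=\lfloor c_1\Phi/4\rfloor$. The assumption $C\le\Phi\le b$ gives $1\le k\le b$.

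In each case, the instance lies in the required class, the relevant inequality in (10) holds, and $k\log M=\Theta(\Phi)$. Thus $N\ge e^{c\Phi}$, and the dimension is $O(T^2+T\Phi)$.

It remains to bound the margin. From $\delta R_0\le14\sqrt k\rho$, $k\le n$ and $1-2\delta\ge1/n$, both choices of $\omega$ satisfy $\omega(x)\le112\,n\rho\|x-x^0\|$. On $\mathcal X$, this gives $2\omega\le224\,n\,2^{-cT}\Delta\le0.01\Delta$, because $T\ge C\log n$. $\square$

### B.3 Proof of Theorem 3

Use (9), with $v_i$ equal to $\zeta_{\max}$ times the $i$th standard basis vector of $\mathbb R^n$. Let $\mathcal G_a$ range over all $N=\binom n{\le b}$ sets of size at least $n-b$. For $i\in\mathcal G_a$ we have $\|v_i-\mu_a\|\le\zeta_{\max}$, so the instance lies in $\mathcal C_{\rm UH}(\zeta_{\max})$.

For two distinct sets, some coordinate of one mean is zero while the same coordinate of the other is at least $\zeta_{\max}/n$. Also $\|\mu_a\|\le\zeta_{\max}\sqrt{2/n}$. Proposition 3 therefore applies with $\rho=\zeta_{\max}/n$ and $A=\sqrt{2n}$. Finally, $\omega(x)\le2n\rho\|x-x^0\|$, so $2\omega\le0.01\Delta$ on $\mathcal X$ when $T\ge C\sqrt n$. $\square$
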